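# Approximating the positive $\ell_2$ gain of a linear system within any factor below $\sqrt2$ is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\ell_2$ gain of a stable linear time-invariant system whose inputs are nonnegative. This gain is the limit of the positive maximal singular values of the system's Toeplitz matrices. The $H_\infty$ norm, which ignores the sign constraint, approximates it within a factor $\sqrt2$. We prove that approximating it within any fixed factor between $1$ and $\sqrt2$ is PSPACE-complete. Hardness also holds in continuous time. Consequently, unless PSPACE collapses to the second level of the polynomial hierarchy, no certificates of polynomial size improve on the $H_\infty$ norm by a fixed factor in the worst case, even if copositivity can be tested for free. The proof goes through martingales with increments in prescribed subspaces.

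## 1. Introduction

Write $[n]:=\{1,\dots,n\}$, and let $v_+$ and $v_-$ be the entrywise positive and negative parts of a vector or signal $v$. The positive maximal singular value (PMSV) of a real matrix $M$ is
$$\sigma_+(M):=\max\{\|Mw\| : w\ge0,\ \|w\|\le 1\}.$$
Magron et al. (2022) bound it by semidefinite relaxations of controlled size. Their motivation is the analysis of systems
$$G:\quad x(t+1)=Ax(t)+Bw(t),\qquad z(t)=Cx(t)+Dw(t),\qquad x(0)=0,$$
under nonnegative inputs. We assume that $A$ is Schur stable and that all entries are rational and written in binary. Let $M_r$ be the block Toeplitz matrix that maps the first $r$ inputs to the first $r$ outputs. The *positive gain* of $G$ is
$$\|G\|_{2+}:=\sup\{\|Gw\| : w\in\ell_2,\ w\ge0,\ \|w\|\le1\}=\lim_{r\to\infty}\sigma_+(M_r).$$
Ebihara et al. (2021) introduced this quantity and showed that $\|G\|_{2+}<1$ guarantees stability of the feedback loop formed by $G$ and rectified linear units.

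Let $\|G\|_2$ be the unconstrained gain, that is, the $H_\infty$ norm. Splitting $w=w_+-w_-$ gives
$$\|G\|_{2+}\le\|G\|_2\le\sqrt2\,\|G\|_{2+}.\tag{1}$$
Methods that use nonnegativity aim to recover part of this factor $\sqrt2$. We ask how much of it a tractable method can guarantee to recover.

**Contributions.** We show that it can guarantee none of it, unless P = PSPACE. It is PSPACE-hard to tell whether a system is close to the left or to the right equality in (1). We also approximate $\|G\|_{2+}$ to any precision in polynomial space. The complexity therefore jumps from polynomial time to PSPACE-complete at the factor $\sqrt2$ (Theorem 1).

For an explicitly given matrix, the corresponding approximation problem is in NP. So the dynamics create a difficulty beyond that of copositivity, and even an exact PMSV oracle does not remove it (Corollary 8). The hard systems have many inputs and widely separated time constants. The single-input case remains open.

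**Related works.** Upper bounds on the positive gain have been obtained from copositive multipliers, combined with lifting (Ebihara et al., 2021) or with positive filters (Ebihara et al., 2022). Ebihara et al. (2024) prove that (1) is sharp in continuous time and pose the computation of good upper and lower bounds as their Problems 1 and 3. Mai et al. (2022) develop the Pólya-type relaxations further.

For matrices, testing copositivity is co-NP-complete (Murty and Kabadi, 1987), and the basic semidefinite relaxation has a gap on random instances (Bandeira et al., 2020). Bassirian et al. (2023) found a jump in complexity, between two unmatched constant gaps, for quantum proofs with nonnegative amplitudes. Sharp NP-hardness of other norms is proved, for example, by Briët et al. (2017). PSPACE-hardness of approximation for games against nature goes back to Condon et al. (1997).

Our proof borrows several ideas:

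- arithmetization (Shamir, 1992; Shen, 1992), and the merging of claims by restriction to a line or curve, as in Goldwasser et al. (2015);
- the link between mistake bounds and martingale inequalities (Littlestone, 1988; Rakhlin et al., 2015);
- systems of many provers analyzed in pairs (Feige, 1998);
- the simulation of martingales by separated frequencies (Bourgain, 1983).

## 2. Locating the threshold

For $\kappa>1$, *$\kappa$-approximation* is the following promise problem: given $G$ and a rational $\rho>0$, distinguish $\|G\|_{2+}\le\rho$ from $\|G\|_{2+}\ge\kappa\rho$. Throughout, $\psi$ is a closed quantified Boolean formula. Deciding whether $\psi$ is true is PSPACE-complete. A *constant* is a quantity independent of $\psi$.

**Theorem 1.** *The positive gain has the following properties.*

1. *For every $\varepsilon\in(0,1/10)$, there is a polynomial-time map from formulas $\psi$ to stable rational systems $G$, with $A$ diagonal, such that $|\|G\|_2-1|\le\varepsilon$ and*
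$$\psi\text{ true}\ \Rightarrow\ \|G\|_{2+}\ge1-\varepsilon,\qquad \psi\text{ false}\ \Rightarrow\ \|G\|_{2+}\le\tfrac1{\sqrt2}+\varepsilon .$$
*The same holds for the $L_2$ gains of continuous-time systems.*
2. *Given a discrete-time system $G$ and an integer $b\ge1$, one can compute $\|G\|_{2+}$ with relative error $2^{-b}$ in space polynomial in $b$ and the size of $G$.*
3. *In discrete time, $\kappa$-approximation is PSPACE-complete for every $\kappa\in(1,\sqrt2)$, and solvable in polynomial time for every $\kappa>\sqrt2$.*

The first statement comes from a result about martingales. Let $\mathcal V=(V_1,\dots,V_n)$ be a sequence of subspaces of $\mathbb R^m$. Consider a finite probability space with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$. A *$\mathcal V$-martingale* is a random vector $f=d_1+\dots+d_n$ in which $d_k$ is $\mathcal F_k$-measurable, takes values in $V_k$, and satisfies $\mathbb E[d_k\mid\mathcal F_{k-1}]=0$.

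It is *dyadic* if there are independent uniform signs $\xi_1,\dots,\xi_n$ such that each $d_k$ is $\xi_k$ times a function of $\xi_1,\dots,\xi_{k-1}$. We measure sign imbalance by
$$\phi(v):=v|v|,\qquad \Phi(f):=\sum_{i\in[m]}\phi(f_i)=\|f_+\|^2-\|f_-\|^2 .$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there is a polynomial-time map from formulas $\psi$ to sequences $\mathcal V$ of rational subspaces, not all zero, such that:*

1. *If $\psi$ is true, some nonzero dyadic $\mathcal V$-martingale satisfies $\mathbb E\Phi(f)\ge(1-\varepsilon)\mathbb E\|f\|^2$.*
2. *If $\psi$ is false, every $\mathcal V$-martingale satisfies $|\mathbb E\Phi(f)|\le\varepsilon\,\mathbb E\|f\|^2$.*

The second statement must cover martingales that bias their increments, rescale them, or put all their energy on rare events. Ordinary interactive proofs, which rely on fair coins, do not withstand this.

Section 3 derives Theorem 1(1) from Theorem 2. Section 4 builds a game in which, for false $\psi$, no martingale correlates with the coins of an accepted transcript. Section 5 makes this property locally checkable. Section 6 turns correlation into sign imbalance and proves Theorem 2. Section 7 completes the proof of Theorem 1.

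## 3. From martingales to linear systems

By shift invariance we may work on $\ell_2(\mathbb Z;\mathbb R^m)$. For bounded operators $H,H'$ on this space,
$$\|H\|_{2+}=\sup_{\|u\|\le1}\|(H^*u)_+\|,\qquad \big|\|H\|_{2+}-\|H'\|_{2+}\big|\le\|H-H'\|.\tag{2}$$

Let $Q_S$ be the orthogonal projection that averages a signal over each block $[iS,(i+1)S)$. Let $H_T$ be the low-pass filter with impulse response $T^{-1}(1-1/T)^t$, $t\ge0$. For $H\in\{H_T,H_T^*\}$,
$$\|(I-Q_S)H\|\le 2S/T,\qquad \|(I-H)Q_S\|\le2\sqrt{T/S}.\tag{3}$$
Taking adjoints gives the same bounds with the factors in the opposite order.

For the first bound, let $\nabla$ be the first difference. Then $\|(I-Q_S)y\|\le S\|\nabla y\|$ and $\|\nabla H\|\le2/T$. For the second, shifting a signal $y=Q_Sy$ by $t$ changes it by at most $2\sqrt{|t|/S}\,\|y\|$. The operator $H$ is an average of shifts with mean length at most $T$, so Jensen's inequality applies.

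*Proof of Theorem 1(1), assuming Theorem 2.* Take $\mathcal V$ from Theorem 2, and let $P_k$ be the orthogonal projection onto $V_k$. Let $\nu$ be the least power of two with $22n/\sqrt\nu\le\varepsilon/2$. Put $S_k:=\nu^{4(n-k)}$ for $0\le k\le n$, and define
$$G:=\sum_{k\in[n]}g_kP_k,\qquad g_k:=H_{\nu S_k}-H_{\nu^3S_k}.$$
This system has a realization of polynomial bit size in which $A$ is diagonal with entries in $(0,1)$. The reciprocal of the frequency response of $H_T$ has real part at least $1$. The response therefore lies in the disk with diameter $[0,1]$, and so $\|g_k\|\le1$.

The operators $\Delta_k:=Q_{S_k}-Q_{S_{k-1}}$ are mutually orthogonal projections. By (3),
$$\|(I-Q_{S_k})g_k\|\le4/\nu,\qquad \|Q_{S_{k-1}}g_k\|\le4/\sqrt\nu,$$
and the same bounds hold for $g_k^*$. Hence $\widetilde G:=\sum_k\Delta_kg_k\Delta_kP_k$ satisfies
$$\|\widetilde G\|\le1,\qquad\|G-\widetilde G\|\le16n/\sqrt\nu .\tag{4}$$

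Suppose $\psi$ is false and $\|u\|\le1$. Restrict $\widetilde G^*u$ to a block of length $S_0$ with the uniform measure. This restriction is a $\mathcal V$-martingale, with $\mathcal F_k$ generated by the blocks of length $S_k$. Summing Theorem 2(2) over the blocks gives $\|(\widetilde G^*u)_+\|^2\le(1+\varepsilon)/2$. By (2) and (4), $\|G\|_{2+}\le1/\sqrt2+\varepsilon$.

Next, realize any dyadic $\mathcal V$-martingale $f=\sum d_k$ as a signal supported on $[0,S_0)$ by setting
$$\xi_k(t):=(-1)^{\lfloor t/(\nu^2S_k)\rfloor}.$$
These signs are given by distinct binary digits of $t$, so they are independent. We have $Q_{\nu^2S_k}d_k=d_k$ and $Q_{2\nu^2S_k}d_k=0$. Thus $\Delta_kd_k=d_k$, and (3) gives $\|g_k^*d_k-d_k\|\le6\|d_k\|/\sqrt\nu$. By orthogonality and (4),
$$\|G^*f-f\|\le(\varepsilon/2)\|f\|.$$
Some $V_k$ is nonzero, so this and (4) give $|\|G\|_2-1|\le\varepsilon$. If $\psi$ is true, we can choose $f\ne0$ with $\|f_+\|^2\ge(1-\varepsilon/2)\|f\|^2$. Then (2) gives $\|G\|_{2+}\ge1-\varepsilon$.

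In continuous time, take $H_T(s)=1/(1+Ts)$, average over real intervals, and replace $\nabla$ by the derivative. Every estimate above remains valid. ∎

## 4. A game with predictable coins

Fix an integer constant $L\ge2$. A *transcript* is a sequence $(m_1,c_1,\dots,m_N,c_N)$. The *messages* $m_b$ are bit strings of a common length, and the $c_b\in\{\pm1\}^L$ are blocks of *coins*. The *history* at block $b$ is $h_b:=(m_1,c_1,\dots,c_{b-1},m_b)$.

**Lemma 3.** *From $\psi$ one can construct in polynomial time a circuit that reads transcripts, accepts at least one of them, and has the following properties.*

1. *If $\psi$ is true, one can choose each $m_b$ as a function of $c_1,\dots,c_{b-1}$ so that the transcript is accepted for all coins.*
2. *If $\psi$ is false, there is a map $P$ from histories to $\{\pm1\}^L$ such that, in every accepted transcript, $c_b\ne P(h_b)$ for at most $N/L$ indices $b$.*

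*Proof.* The arithmetization of Shamir (1992) and Shen (1992) gives multivariate polynomials $p_0,\dots,p_q$ over any field, of total degree at most $D_0$, where $q,D_0\ge1$ are polynomially bounded. The polynomial $p_0$ is the constant truth value of $\psi$, and $p_q$ can be evaluated in polynomial time. Moreover,
$$p_i(x)=R_i\big(x,\,p_{i+1}(x^{0}),\,p_{i+1}(x^{1})\big).\tag{5}$$
Here $x^0,x^1$ are obtained from $x$ by setting a specified coordinate $x_j$ to $0$ and $1$. The expression $R_i(x,a,a')$ is one of $aa'$, $a+a'-aa'$ and $(1-x_j)a+x_ja'$.

Put $K:=2Lq$, $B_0:=4LKD_0$ and $N:=KB_0$. We use the field $\mathbb F$ with $2^{LB_0}$ elements, which can be constructed in polynomial time (Shoup, 1990). An element of $\mathbb F$ is represented by $B_0$ blocks of coins.

For each $i$, the verifier keeps a list of claims of the form $p_i(x)=y$. Claims are never deleted. Initially the only claim is $p_0(0)=1$. Each of $K$ rounds proceeds as follows.

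- For each nonempty list $i<q$, the verifier interpolates a curve $\Gamma_i$ of degree less than $2K$. At fixed distinct parameters, this curve passes through the points $x^0,x^1$ of all claims in the list.
- The prover sends univariate polynomials $g_i$ of degree at most $2KD_0$, which should equal $p_{i+1}\circ\Gamma_i$. The verifier checks every claim in list $i$ by (5), using the values of $g_i$.
- An element $c\in\mathbb F$ is revealed block by block, with ignored messages in between. For each of these $i$, the claim $p_{i+1}(\Gamma_i(c))=g_i(c)$ is appended to list $i+1$.

At the end, the verifier checks list $q$ directly. Sending the correct polynomials proves the first statement.

Suppose $\psi$ is false and the transcript is accepted. At the start of a round, let $i$ be the largest index whose list contains a false claim. It exists and is less than $q$. By (5), the polynomial $g_i-p_{i+1}\circ\Gamma_i$ is nonzero, so it has at most $2KD_0$ roots. These roots are determined by the history. If $c$ is not a root, then $i$ increases, and this happens in at most $q$ rounds.

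Order $\mathbb F$ arbitrarily. Let $P$ predict the next block of the first root that agrees with the blocks already revealed in the round. Where this rule is undefined, choose $P$ arbitrarily. When $c$ is a root, each mistake eliminates a root. The total number of mistakes is therefore at most $qB_0+2K^2D_0=N/L$.

Finally, to ensure that some transcript is accepted, add a flag bit to $m_1$. When the flag is set, the verifier accepts exactly when all coins are $+1$, and $P$ predicts $+1$. ∎

We now encode the histories, padded to a common length. Take a linear code $\mathrm{Enc}$ of polynomial length $J$ in which distinct codewords agree in at most $J/L$ positions. Its alphabet $\Sigma$ is a field of characteristic two and constant size. A Reed–Solomon code concatenated with a Hadamard code, with $|\Sigma|\ge2L$, will do.

A *site* is a pair $v=(b,j)\in[N]\times[J]$, and a *label* is an element of $\Lambda:=\Sigma\times\{\pm1\}^L$. A transcript defines the labeling
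$$\lambda(b,j):=(\mathrm{Enc}(h_b)_j,\ c_b).$$
The labelings of accepted transcripts are called *valid*. They can be recognized in polynomial time by linear algebra.

For a nonnegative function $y$ of a site and a label, put
$$\operatorname{opt}(y):=\max_{\lambda\text{ valid}}\mathbb E_v\,y(v,\lambda(v)),\qquad \|y\|_*^2:=\mathbb E_v\max_{\mu\in\Lambda}y(v,\mu)^2 .$$
A subscript on $\mathbb E$ indicates an average over that variable. Sites and their coordinates are uniformly distributed.

**Lemma 4.** *Suppose $\psi$ is false. Let $x(v,\sigma,l)$, for sites $v$, $\sigma\in\Sigma$ and $l\in[L]$, be random vectors in a Euclidean space. Assume that the families $(x((b,j),\sigma,l))_{j,\sigma}$ form a martingale difference sequence in the lexicographic order of $(b,l)$. Define*
$$y(v,(\sigma,c)):=\frac1{\sqrt L}\Big\|\sum_{l\in[L]}c_l\,x(v,\sigma,l)\Big\|,\qquad M^2:=\mathbb E_v\sum_{\sigma,l}\|x(v,\sigma,l)\|^2 .$$
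*Then $\|y\|_*\le M$ and $\mathbb E\operatorname{opt}(y)^2\le(11/L)\,\mathbb EM^2$.*

*Proof.* The first bound is Cauchy–Schwarz.

For the second, fix $b$ and write $x_l(j,\sigma):=x((b,j),\sigma,l)$. Let $\mathcal F_0\subset\dots\subset\mathcal F_L$ be the part of the filtration belonging to this block. We use the inner product $\mathbb E_j\sum_\sigma\langle\cdot,\cdot\rangle$ and put $M_b^2:=\sum_l\|x_l\|^2$. Define
$$Y_b:=\max_h\ \mathbb E_j\Big\|\sum_lP(h)_l\,x_l(j,\mathrm{Enc}(h)_j)\Big\|,$$
where $h$ ranges over the histories at block $b$. We claim that
$$\mathbb EY_b^2\le5\,\mathbb EM_b^2.\tag{6}$$

For a family of vectors $a=(a_h(j))_{h,j}$, define the deterministic linear maps
$$(T_la)(j,\sigma):=\sum_{h:\ \mathrm{Enc}(h)_j=\sigma}P(h)_l\,a_h(j).$$
Expanding the square and using the distance of the code gives
$$\|T_la\|^2\le|a|_2^2+\frac{|a|_1^2}{L},\qquad |a|_2^2:=\sum_h\mathbb E_j\|a_h(j)\|^2,\quad|a|_1:=\sum_h\max_j\|a_h(j)\| .\tag{7}$$

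Let $h^*$ attain the maximum in $Y_b$, and set $a_h:=0$ for $h\ne h^*$. Let $a_{h^*}(j)$ have length $Y_b$ and the direction of $\sum_lP(h^*)_l\,x_l(j,\mathrm{Enc}(h^*)_j)$, or be zero if that sum vanishes. Then $|a|_1,|a|_2\le Y_b$ and $Y_b^2=\sum_l\langle x_l,T_la\rangle$.

Put $a^l:=\mathbb E[a\mid\mathcal F_l]-\mathbb E[a\mid\mathcal F_{l-1}]$. Orthogonality gives $\sum_l\mathbb E|a^l|_2^2\le\mathbb EY_b^2$, and Jensen's inequality gives $\mathbb E|a^l|_1^2\le4\,\mathbb EY_b^2$. Since $x_l$ is a martingale difference, (7) yields
$$\mathbb EY_b^2=\sum_l\mathbb E\langle x_l,T_la^l\rangle\le(\mathbb EM_b^2)^{1/2}(5\,\mathbb EY_b^2)^{1/2}.$$
This proves (6).

For a valid labeling, the average of $y$ over block $b$ is at most $Y_b/\sqrt L$ if $c_b=P(h_b)$. It is at most $M_b$ in every case. Lemma 3 and Cauchy–Schwarz give
$$\operatorname{opt}(y)\le L^{-1/2}\big(\mathbb E_bY_b+M\big).$$
The result follows from (6) and $(\sqrt5+1)^2<11$. ∎

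## 5. Checking the game locally

We use two published results.

**Proofs of proximity** (Ben-Sasson et al., 2006; Dinur and Reingold, 2006). For every $\delta>0$, there are an integer $k$ and a polynomial-time algorithm that turns a Boolean circuit into a list of constraints. Each constraint involves $k$ bits, taken from the inputs and from auxiliary variables. Every accepted input extends to an assignment satisfying all constraints. If an input has no accepted input within relative Hamming distance $\delta$, then each of its extensions violates at least half of the constraints.

**Concentration under parallel repetition** (Rao, 2011). Fix $\delta_1,\delta_2>0$ and a bound on the number of answers. The following holds for every sufficiently large $R$ and every two-player one-round game with finite question sets obeying that bound. If the game has value $\mathrm{val}$, then any strategies for $R$ parallel copies win at least $(\mathrm{val}+\delta_1)R$ copies with probability at most $\delta_2$.

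**Lemma 5.** *There are a constant $R$, a set $\mathcal A$ of constant size, and a polynomial-time construction from $\psi$ of:*

- *a random pair of questions $(u,a)$, generated by a uniform sample from a set of polynomial size, where $u$ specifies independent uniform sites $v_1,\dots,v_R$;*
- *nonempty answer sets $W_u$ of bounded size, where each $w\in W_u$ specifies labels $\lambda_1(w),\dots,\lambda_R(w)$;*
- *maps $\pi_{u,a}:W_u\to\mathcal A$.*

*These satisfy the following.*

1. *For every valid $\lambda$, there are answers $w(u)$ and $\alpha(a)$ such that always $\pi_{u,a}(w(u))=\alpha(a)$ and $\lambda_i(w(u))=\lambda(v_i)$.*
2. *For all maps $w(\cdot),\alpha(\cdot)$ and all $y\ge0$,*
$$\Big\|\,\mathbf 1\{\pi_{u,a}(w(u))=\alpha(a)\}\ \frac1R\sum_{i\in[R]}y\big(v_i,\lambda_i(w(u))\big)\Big\|_{L^2(u,a)}\le\operatorname{opt}(y)+\frac{\|y\|_*}{\sqrt L}.$$

*Proof.* Put $\delta:=1/(49L)$. Write labels in binary, and take a proof of proximity for validity with distance parameter $\delta/\log_2|\Lambda|$. Regard each constraint as involving $k$ variables, each of which is an auxiliary bit or the whole label at a site. Every constraint is satisfiable, since a valid labeling exists.

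In the basic test, the first player receives a uniform site $v$ and an independent uniform constraint. This player assigns values to the $k+1$ listed variables so as to satisfy the constraint. The second player receives a uniformly chosen variable from that list and assigns it a value. The answers are *consistent* if they agree on this variable. Let $(u,a)$ consist of $R$ independent copies of the questions, and let $\pi$ be restriction. The first statement is immediate.

For the second, normalize $\|y\|_*=1$ and put $\bar y:=\min(\sqrt\delta\,y,1)$ and $\theta:=\delta/(k+1)$. Modify the basic test by giving the second player an independent uniform number $\zeta\in[0,1]$. The players win if they are consistent and
$$\zeta\le1-\theta+\theta\,\bar y(v,\mu),$$
where $\mu$ is the first player's label at $v$. There are finitely many thresholds, so $\zeta$ can be replaced by a finite-valued question. We claim that the value of this game is at most
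$$\mathrm{val}_0:=1-\theta+\theta(\operatorname{opt}(\bar y)+2\delta).$$

Indeed, suppose that deterministic strategies win with probability greater than $1-\theta$. For some value of $\zeta$, the second player's assignment is consistent with probability greater than $1-\theta$. With probability greater than $1-\delta$, the first player's entire answer then agrees with this assignment. The assignment thus satisfies more than half of the constraints, and its labeling is within distance $\delta$ of a valid one. Hence $\mathbb E\bar y(v,\mu)\le\operatorname{opt}(\bar y)+2\delta$. Since $(v,\mu)$ is independent of $\zeta$, the claim follows.

Play $R$ copies using $w(\cdot)$ and $\alpha(\cdot)$, ignoring the numbers $\zeta$. Let $\mathcal E$ be the event that all answers are consistent and the average of the values $\bar y(v_i,\lambda_i)$ exceeds $\operatorname{opt}(\bar y)+4\delta$. Given $(u,a)\in\mathcal E$, the wins are independent, and their expected fraction is at least $\mathrm{val}_0+2\theta\delta$. For $R\ge(\theta\delta)^{-2}$, Chebyshev's inequality shows that the fraction is at least $\mathrm{val}_0+\theta\delta$ with probability at least $1/2$. Rao's theorem gives $\Pr(\mathcal E)\le\delta^2$ for a large constant $R$, independent of $y$. So the norm in the second statement, with $\bar y$ in place of $y$, is at most $\operatorname{opt}(\bar y)+5\delta$.

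It remains to undo the truncation. Let $e(v)$ equal $\max_\mu y(v,\mu)$ when this maximum exceeds $\delta^{-1/2}$, and zero otherwise. Then $y\le\delta^{-1/2}\bar y+e$, with $\mathbb E_ve\le\sqrt\delta$ and $\mathbb E_ve^2\le1$. The average of $e$ over $R$ independent sites has $L^2$ norm at most $\sqrt\delta+R^{-1/2}\le2\sqrt\delta$. The required norm is therefore at most $\operatorname{opt}(y)+7\sqrt\delta$. ∎

We next play $L$ games in succession. The variables of each game are indexed by the second player's answers for all earlier games.

**Proposition 6.** *For every $\eta>0$, there are a constant $d$ and a polynomial-time construction from $\psi$ of:*

- *a finite set $\Omega$, with the uniform measure, in which each $\omega$ has a question $U(\omega)$ and a cell $\chi(\omega)$;*
- *nonempty answer sets $W_U$, and unit vectors $e_\omega(w)\in\mathbb Q^d$ for $w\in W_{U(\omega)}$;*
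- *a time $\tau(\chi,i)\in[n_0]$ for each cell $\chi$ and $i\in[d]$, with $n_0$ polynomially bounded.*

*Call a family $x=(x_\chi)$ of random vectors in $\mathbb R^d$ admissible if its entries, grouped by time, form a martingale difference sequence. Put*
$$Z(x,U):=\max_{w\in W_U}\mathbb E_\omega\big[\,|\langle e_\omega(w),x_{\chi(\omega)}\rangle|\ \big|\ U(\omega)=U\big].$$
*Then the following hold.*

1. *If $\psi$ is true, there are a dyadic admissible $x$ and answers $w(U)$, depending on its signs, such that $x_{\chi(\omega)}=e_\omega(w(U(\omega)))$ for all $\omega$ and all signs.*
2. *If $\psi$ is false, every admissible $x$ satisfies*
$$\mathbb E\,\mathbb E_\omega Z(x,U(\omega))^2\le\eta\,\mathbb E\,\mathbb E_\omega\|x_{\chi(\omega)}\|^2 .$$

*Proof.* Choose a perfect square $L\ge4$ with $6/\sqrt L\le\eta$. A sample $\omega$ generates independent pairs $(u_1,a_1),\dots,(u_L,a_L)$ from Lemma 5, together with independent uniform indices $p\in[L]$ and $i\in[R]$. Set
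$$U:=(u_1,\dots,u_L),\qquad W_U:=\prod_{q\in[L]}W_{u_q},\qquad\chi:=(p,\,v_i(u_p),\,a_1,\dots,a_{p-1}).$$
Index the coordinates of $\mathbb R^d$ by $(\alpha,\sigma,l)\in\mathcal A^L\times\Sigma\times[L]$. In a cell with game index $p$ and site $(b,j)$, this coordinate has time $(p,b,l)$. Times are ordered lexicographically.

Given $w=(w_1,\dots,w_L)$, write $(\sigma,c):=\lambda_i(w_p)$. Put $\alpha_q:=\pi_{u_q,a_q}(w_q)$ for $q<p$, and let $\alpha_q$ be a fixed symbol for $q\ge p$. The vector $e_\omega(w)$ has entry $c_l/\sqrt L$ at $(\alpha,\sigma,l)$ for each $l$, and zeros elsewhere.

If $\psi$ is true, play the strategy of Lemma 3 in each game, using a new sign at each time as the coin. Take the answers supplied by Lemma 5(1). Then $e_\omega(w(U))$ depends on $\omega$ only through its cell, and we call it $x_\chi$. In a cell with indices $p$ and $(b,j)$, the pair $(\alpha,\sigma)$ is determined before time $(p,b,1)$. So $x$ is dyadic and admissible.

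Suppose $\psi$ is false. For each outcome of $x$, choose maximizing answers $w(U)$. Define
$$Z_p(U):=\mathbb E_\omega\big[|\langle e_\omega(w(U)),x_\chi\rangle|\ \big|\ U,p\big],\qquad M_p^2:=\mathbb E_\omega\big[\|x_\chi\|^2\ \big|\ p\big].$$
Then $Z=L^{-1}\sum_pZ_p$ and $\mathbb E_UZ_p^2\le M_p^2$. We claim that, for $p<p'$,
$$\mathbb E\,\mathbb E_U[Z_pZ_{p'}]\le\frac5{\sqrt L}\,(\mathbb EM_p^2)^{1/2}(\mathbb EM_{p'}^2)^{1/2}.\tag{8}$$
Expanding $Z^2$ then proves the second statement, with constant $1/L+5/\sqrt L\le\eta$.

To prove (8), first fix $u_{<p}:=(u_1,\dots,u_{p-1})$. Form the vectors
$$\tilde x(v,\sigma,l):=\big(x_{(p,v,a_{<p})}(\alpha,\sigma,l)\big)_{a_{<p},\alpha}.$$
Their squared norm is defined by summing over $\alpha$ and averaging over $a_{<p}$ given $u_{<p}$. Lemma 4 applies to $\tilde x$. Let $y$ and $M$ be the quantities it defines. Then $\mathbb E_{u_{<p}}M^2=M_p^2$, and Jensen's inequality gives
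$$Z_p(U)\le Y(U):=\frac1R\sum_{i\in[R]}y\big(v_i(u_p),\lambda_i(w_p(U))\big).$$

For each cell $\chi$ of game $p'$, draw a symbol $\hat\alpha(\chi)\in\mathcal A$, independently of $\omega$. The probability of a symbol is the fraction of $\|x_\chi\|^2$ carried by the coordinates in which $\alpha_p$ equals that symbol. The choice is arbitrary if $x_\chi=0$. For samples with game index $p'$,
$$\langle e_\omega(w),x_\chi\rangle^2\le\|x_\chi\|^2\,\Pr\nolimits_{\hat\alpha}\big[\hat\alpha(\chi)=\pi_{u_p,a_p}(w_p)\big].$$
By Cauchy–Schwarz,
$$\mathbb E_U[Z_pZ_{p'}]\le M_{p'}\Big(\mathbb E_{\omega,\hat\alpha}\big[Y^2\,\mathbf 1\{\hat\alpha(\chi)=\pi_{u_p,a_p}(w_p)\}\ \big|\ p'\big]\Big)^{1/2}.$$

Now condition on the table $\hat\alpha$, the index $i$, and all pairs $(u_q,a_q)$ with $q\ne p$. Then $y$ is fixed, $w_p$ depends only on $u_p$, and $\hat\alpha(\chi)$ depends only on $a_p$. Lemma 5(2) gives
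$$\mathbb E_U[Z_pZ_{p'}]\le M_{p'}\Big(\mathbb E_{u_{<p}}\big(\operatorname{opt}(y)+M/\sqrt L\big)^2\Big)^{1/2}.$$
Take the expectation over $x$, and apply Cauchy–Schwarz and Lemma 4. Since $\sqrt{11}+1<5$, we obtain (8). ∎

## 6. Amplifying the sign imbalance

For true formulas we will build a Riesz product, which is almost nonnegative. For false formulas we use the following consequence of Gaussian interpolation.

**Lemma 7.** *Let $\gamma^1,\dots,\gamma^t$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $X^s$ be an $\mathbb R^d$-valued polynomial in $\gamma^1,\dots,\gamma^{s-1}$, and let $D_rX^s$ be its Jacobian with respect to $\gamma^r$. Then $f:=\sum_s\langle\gamma^s,X^s\rangle$ satisfies*
$$|\mathbb E\phi(f)|\le2\sum_{r<s}\mathbb E\|(D_rX^s)X^r\| .$$

*Proof.* By dominated convergence, we may replace $\phi$ by $v\sqrt{v^2+a^2}$ and let $a\downarrow0$ at the end. This function is smooth and odd, and its second derivative is at most $2$ in absolute value.

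Write $X=(X^1,\dots,X^t)$, and let $\tilde\gamma$ be an independent copy of $\gamma$. Put $\gamma_\theta:=\gamma\cos\theta+\tilde\gamma\sin\theta$ and $f_\theta:=\langle\gamma_\theta,X(\gamma)\rangle$. Then $f_0=f$, and $f_{\pi/2}$ has a symmetric distribution. Since $\operatorname{div}X=0$, Gaussian integration by parts gives
$$\mathbb E[\phi'(f_\theta)\langle\tilde\gamma,X\rangle]=\sin\theta\ \mathbb E[\phi''(f_\theta)\|X\|^2],$$
$$\mathbb E[\phi'(f_\theta)\langle\gamma,X\rangle]=\mathbb E\big[\phi''(f_\theta)\big(\cos\theta\,\|X\|^2+\langle\gamma_\theta,(DX)X\rangle\big)\big].$$
Therefore
$$\frac d{d\theta}\mathbb E\phi(f_\theta)=-\sin\theta\sum_{r<s}\mathbb E\big[\phi''(f_\theta)\langle\gamma_\theta^s,(D_rX^s)X^r\rangle\big].$$
The standard Gaussian vector $\gamma^s_\theta$ is independent of $(D_rX^s)X^r$. Each expectation in the sum is thus at most $2\,\mathbb E\|(D_rX^s)X^r\|$ in absolute value. Integrate over $[0,\pi/2]$. ∎

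*Proof of Theorem 2.* Choose $\delta\le\varepsilon/22$ with $1/\delta$ a positive integer. Put $t:=\delta^{-3}$, and apply Proposition 6 with $\eta:=t^{-8}$. We first construct subspaces of functions of a uniform $\omega=(\omega_1,\dots,\omega_t)\in\Omega^t$ and a standard Gaussian $\gamma\in(\mathbb R^d)^t$. The symbol $\mathbf E$ denotes expectation over $\omega$, $\gamma$ and the martingale together.

*The subspaces.* A *branch* of stage $s\in[t]$ is a sequence $\beta=(U_1,w_1,\dots,U_{s-1},w_{s-1})$ with $w_r\in W_{U_r}$. Write $\beta\sim\omega$ if $U(\omega_r)=U_r$ for all $r<s$. In that case put
$$\ell_r^\beta:=1+\delta\langle e_{\omega_r}(w_r),\gamma^r\rangle .$$
For a cell $\chi$ and $i\in[d]$, define
$$F_{\beta,\chi,i}(\omega,\gamma):=\mathbf 1\{\beta\sim\omega,\ \chi(\omega_s)=\chi\}\ \gamma_i^s\prod_{r<s}\ell_r^\beta .$$
There is one subspace for each triple $(s,k,\beta)$, where $k\in[n_0]$ and $\beta$ has stage $s$. It is spanned by the linearly independent functions $F_{\beta,\chi,i}$ with $\tau(\chi,i)=k$. The triples are ordered lexicographically, and their number is polynomial.

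A martingale for these subspaces has the form $f=\sum x_\chi^\beta(i)F_{\beta,\chi,i}$, where $x^\beta_\chi(i)$ is a martingale difference at step $(s,\tau(\chi,i),\beta)$. Equivalently,
$$f=\sum_{s\in[t]}\langle\gamma^s,X^s\rangle,\qquad X^s:=\sum_{\beta\sim\omega\text{ of stage }s}x^\beta_{\chi(\omega_s)}\prod_{r<s}\ell_r^\beta .\tag{9}$$

*True formulas.* Declare the empty branch active. On an active branch $\beta$ of stage $s$, let $x^\beta$ be $\delta$ times the family in Proposition 6(1), generated by the signs of the steps $(s,k,\beta)$, $k\in[n_0]$. With the resulting answers, declare the branches $(\beta,U,w(U))$ active. Set $x^\beta=0$ on inactive branches. This martingale is dyadic.

For each $\omega$ and each stage, exactly one branch $\beta\sim\omega$ is active. The sum (9) therefore telescopes:
$$f=\Pi-1,\qquad\Pi:=\prod_{s\in[t]}(1+\delta Y_s).$$
For fixed $\omega$ and fixed signs, the $Y_s=\langle e_{\omega_s}(w_s),\gamma^s\rangle$ are independent standard Gaussians.

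We have $\mathbf E(1+\delta Y_s)_-^2\le3\delta^4/2$, so $\mathbf E\phi(1+\delta Y_s)\ge(1+\delta^2)(1-3\delta^4)$. Since $\phi$ is multiplicative,
$$\mathbf E\phi(\Pi)\ge(1-3\delta)\,\mathbf E\Pi^2,\qquad\mathbf E\Pi^2=(1+\delta^2)^t\ge1/\delta .$$
Hence $\mathbf Ef_-^2\le2\,\mathbf E\Pi_-^2+2\le5\delta\,\mathbf E\Pi^2$. Also $\mathbf Ef^2=\mathbf E\Pi^2-1\ge\mathbf E\Pi^2/2$. It follows that
$$\mathbf E\phi(f)\ge(1-20\delta)\,\mathbf Ef^2>0.\tag{10}$$

*False formulas.* Take any nonzero martingale, normalized so that $\mathbf Ef^2=\sum_s\mathbf E\|X^s\|^2=1$. Fix $r<s$, and let $\mathcal G$ be the past of the martingale just before stage $s$. In the sums below, $\beta\sim\omega$ has stage $s$, and $w_r^\beta$ is its $r$-th answer. We have
$$(D_rX^s)X^r=\delta\sum_\beta x^\beta_{\chi(\omega_s)}\,\langle e_{\omega_r}(w^\beta_r),X^r\rangle\prod_{q<s,\ q\ne r}\ell_q^\beta .$$
Put
$$\rho_\beta:=\mathbb E\big[\|x^\beta_{\chi(\omega_s)}\|^2\ \big|\ \mathcal G\big]\prod_{q<s,\ q\ne r}(\ell_q^\beta)^2,\qquad\rho:=\sum_\beta\rho_\beta .$$
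Different branches use different martingale steps, so their coefficients are orthogonal given $\mathcal G$. Applied to (9), this gives $\mathbf E\rho=\mathbf E\|X^s\|^2/(1+\delta^2)\le1$. For fixed $\omega$ and $\gamma$, the vector $X^r$ is $\mathcal G$-measurable, so orthogonality also gives
$$\mathbf E\|(D_rX^s)X^r\|\le\delta\ \mathbf E\Big(\sum_\beta\rho_\beta\langle e_{\omega_r}(w_r^\beta),X^r\rangle^2\Big)^{1/2}.\tag{11}$$

By (9), $X^r=\hat x_{\chi(\omega_r)}$ for a family $\hat x$ that depends only on $\omega_{<r}$, $\gamma^{<r}$ and the martingale. For fixed $\omega_{<r}$ and $\gamma^{<r}$, this family is admissible. Indeed, its entries of time $k$ are fixed linear combinations of martingale differences from the consecutive steps $(r,k,\cdot)$. With $Z:=Z(\hat x,U(\omega_r))$, Proposition 6(2) gives
$$\mathbf EZ^2\le\eta\,\mathbf E\|X^r\|^2\le\eta .$$

Let $\mathbb E'$ average over $\omega_r$ given $U(\omega_r)$, with everything else fixed. The set of branches $\beta\sim\omega$ and the weights $\rho_\beta$ do not vary in this average. For a unit vector $e$ we have $\langle e,X^r\rangle^2\le\|X^r\|\,|\langle e,X^r\rangle|$. Cauchy–Schwarz then gives
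$$\mathbb E'\Big(\sum_\beta\rho_\beta\langle e_{\omega_r}(w_r^\beta),X^r\rangle^2\Big)^{1/2}\le\rho^{1/2}\,(\mathbb E'\|X^r\|)^{1/2}\,Z^{1/2}.$$
By Hölder's inequality with exponents $2,4,4$, the right side of (11) is at most $\delta\eta^{1/4}$. Apply Lemma 7 for each $\omega$ and each outcome of the martingale. This yields
$$|\mathbf E\phi(f)|\le t^2\delta\eta^{1/4}\,\mathbf Ef^2=\delta\,\mathbf Ef^2.\tag{12}$$

*Discretization.* The polynomials $p(\gamma)$ of degree at most $t$ form a space of constant dimension. Apply the uniform law of large numbers on its unit sphere, and perturb the sample points to make them rational. We obtain a finite list of points on which the averages of $p^2$ and $\phi(p)$ are within $\delta\,\mathbb E_\gamma p^2$ of their Gaussian expectations, for every such $p$. The list depends only on $\varepsilon$.

Evaluate the functions $F_{\beta,\chi,i}$ on the product of $\Omega^t$ and this list. Evaluation is injective on their span, so martingales before and after evaluation correspond bijectively. We obtain rational subspaces of $\mathbb R^m$, with $m$ polynomial, in polynomial time. By (10), the ratio $\mathbb E\Phi(f)/\mathbb E\|f\|^2$ can be made at least $1-22\delta$ when $\psi$ is true. By (12), its absolute value is always at most $4\delta$ when $\psi$ is false. ∎

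## 7. Algorithms and limits of tractable relaxations

*Proof of Theorem 1(2) and (3).* Let $G_0=D$ and $G_t=CA^{t-1}B$ be the impulse response. If $G\ne0$, some $G_t$ with $t$ at most the order of $A$ has a nonzero entry. An impulse input then shows that $\|G\|_{2+}\ge2^{-\mathrm{poly}}$. It therefore suffices to achieve any prescribed additive error $2^{-\mathrm{poly}}$.

The solution of $P-A^\top PA=I$ has polynomial bit size and satisfies $P\succeq I$. It gives $\|A^t\|^2\le\|P\|(1-1/\|P\|)^t$. We can thus compute a number $K\le2^{\mathrm{poly}}$ that bounds both $\sum_t\|A^t\|$ and $\sum_t(1+t)\|G_t\|$.

Cut time into blocks of length $r$, with a uniformly random offset. Two times at distance $t$ are separated with probability at most $t/r$. Take unit signals $u$ and $w$ with $w\ge0$. The terms of $\langle u,Gw\rangle$ that lie within blocks sum to at most $\sigma_+(M_r)$. The other terms have expected sum at most $K/r$. Hence
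$$\sigma_+(M_r)\le\|G\|_{2+}\le\sigma_+(M_r)+K/r,$$
and a horizon $r=2^{\mathrm{poly}}$ is sufficient.

A nondeterministic machine guesses $w(0),\dots,w(r-1)$ one at a time, with entries in $[0,1]\cap2^{-p}\mathbb Z$. It stores only the time, the state rounded to $2^{-p}\mathbb Z$, and the accumulated input and output energies. It accepts if the input energy is at most $1$ and the output energy exceeds a given threshold.

Rounding an optimal input down changes the output norm by at most $2^{\mathrm{poly}}\sqrt r\,2^{-p}$. The bound on $\sum_t\|A^t\|$ gives the same estimate for the effect of rounding the states. Thus a polynomial $p$ suffices, and the machine uses polynomial space. Savitch's theorem (Savitch, 1970) and binary search prove the second statement.

For $1<\kappa<\sqrt2$, PSPACE-completeness follows from the first two statements. For $\kappa>\sqrt2$, choose a rational $\kappa'\in(\sqrt2,\kappa)$. By (1), it is enough to test whether $\|G\|_2<\kappa'\rho$. This is the standard polynomial-time $H_\infty$ test (Boyd et al., 1989). ∎

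Define a *certificate scheme* to be a polynomial-time procedure, with access to an oracle for copositivity of rational matrices, that reads a system $G$ and a certificate containing a rational bound $\rho$. It may accept only if $\|G\|_{2+}\le\rho$.

This covers rational solutions of the lifting and positive-filter inequalities of Ebihara et al. (2021, 2022, 2024). Their multipliers may be certified by the relaxations of Magron et al. (2022), or be arbitrary copositive matrices.

**Corollary 8.** *Assume $\mathrm{PSPACE}\ne\Sigma_2^p$. Fix a certificate scheme, a polynomial $q$ and $\varepsilon\in(0,1/10)$. In both discrete and continuous time, there are infinitely many stable systems $G$ such that:*

1. *$\|G\|_{2+}\le(1/\sqrt2+\varepsilon)\|G\|_2$.*
2. *Every accepted certificate of length at most $q(\operatorname{size}G)$ has $\rho>(1-\varepsilon)\|G\|_2$.*

*For schemes that do not use the oracle, the assumption $\mathrm{PSPACE}\ne\mathrm{NP}$ suffices.*

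*Proof.* Apply Theorem 1(1) with $\varepsilon/3$. The systems obtained from false formulas satisfy the first statement. Suppose that only finitely many of them satisfy the second. Apart from these exceptions, each has a certificate of polynomial length with
$$\rho\le(1-\varepsilon)(1+\varepsilon/3)<1-\varepsilon/3.$$
No system obtained from a true formula has an accepted certificate with $\rho<1-\varepsilon/3$. Copositivity is in co-NP, so guessing the certificate places the set of false formulas in $\Sigma_2^p$. Without the oracle it places that set in NP. The set of false formulas is PSPACE-complete, which contradicts the assumption. ∎
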